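\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\act}{\mathcal A}
\newcommand{\ATL}{\mathsf{ATL}}
\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\turn}{\mathit{turn}}

\title{Reducing Shared Control to Exclusive Control:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a concurrent game structure with shared propositional control, several
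agents may act on the same atom. Belardinelli \emph{et al.} reduce $\ATL^*$
model checking on these structures, under memoryless strategies, to the case
of exclusive control. Their construction splits every round in two. We give a
short proof of the reduction, for the same construction and for all state and
path formulas, with one clause of the formula translation corrected. We treat
the state in the middle of a round as a copy of the state that follows it,
rather than of the one that precedes it. The proof is then a single induction
with no auxiliary lemma. A correction is unavoidable: the original translation
fails on some formulas, whichever structure with exclusive control is used. It
remains valid when no coalition operator occurs inside an `until'.
\end{abstract}

\section{Introduction}

Propositional control describes the abilities of an agent by the atoms whose
values she can set. It underlies boolean games \cite{HHMW}, their iterated
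version \cite{GHW}, and the coalition logic of van der Hoek and Wooldridge
\cite{HW}. In all of these, control is \emph{exclusive}: no atom has two
owners. Gerbrandy \cite{Ger} lifted this restriction in a logic of one-step
ability.

For reasoning about repeated play, Belardinelli and Herzig \cite{BH} defined
concurrent game structures with exclusive propositional control (CGS-EPC).
Belardinelli, Grandi, Herzig, Longin, Lorini, Novaro and Perrussel \cite{B+}
extended them to shared control (CGS-SPC). Their main theorem
\cite[Thm.~6]{B+} states that, under memoryless strategies, a CGS-SPC $\G$
satisfies an $\ATL^*$ formula exactly when a certain CGS-EPC $\G'$ satisfies
its translation. In $\G'$ the agents first write down their actions, and a
dummy agent then computes the result. The argument introduces canonical states
and paths, proves a two-part lemma on paths, sketches a two-part lemma on
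strategies, and ends with an induction in which the case of `until' is left to
the reader. We know of no other proof. The omitted case in fact fails, so the
theorem is false with the translation as printed.

The aim of this note is to give a shorter and complete proof of the reduction.
The idea is that, once the actions are written down, the result of the round is
decided. The intermediate state therefore offers the same strategic options as
its \emph{successor}, whereas in \cite{B+} it is matched with its predecessor.
Only its atoms are out of date, and we remedy this by reading every atom one
step later. The equivalence then holds at intermediate states as well, and it
follows by one induction in which these states are simply erased. We keep the
structure $\G'$, the semantics, and the other five clauses of the translation,
and we place no restriction on $\G$ or on the formula.

Several ingredients have precedents. Inserting intermediate states and
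projecting them away is a classical device, used in \cite{B+} itself and, for
turn-based games, by Laroussinie \emph{et al.} \cite[Sec.~2.3]{LMS} and Najib
\cite[Sec.~4.1]{Naj}. States that record a joint action and are labelled by
its result occur in the translation of concurrent game structures into
alternating transition systems \cite{LMO}. That `until' ignores repetitions is
the familiar invariance under stuttering \cite{Lam,BCG}. Our proofs do not rely
on any result of these papers.

Section~\ref{sec:framework} fixes the definitions, and Section~\ref{sec:main}
contains the whole proof. Section~\ref{sec:original} examines the original
translation, Section~\ref{sec:complexity} bounds the cost of the reduction,
and Section~\ref{sec:conclusion} closes the note.

\section{Formal Framework}\label{sec:framework}

This section recalls the structures and the logic used in \cite{B+}.

\subsection{Structures with Propositional Control}

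\begin{definition}[CGS-SPC and CGS-EPC]
A \emph{CGS-SPC} is a tuple
$\G=\langle N,\Phi_0,\dots,\Phi_n,S,d,\tau\rangle$, where:
\begin{itemize}
\item $N=\{1,\dots,n\}$ is the set of agents;
\item $\Phi=\Phi_0\cup\dots\cup\Phi_n$ is a finite set of atoms, of which
agent $i$ controls $\Phi_i$, while $\Phi_0$ collects those that no agent
controls;
\item $S=2^\Phi$ is the set of states;
\item the protocol $d$ gives a non-empty set $d(i,s)\subseteq 2^{\Phi_i}$ of
actions enabled for $i$ at $s$;
\item $\tau:S\times\act^n\to S$, with $\act=2^{\Phi\setminus\Phi_0}$, is an
arbitrary transition function.
\end{itemize}
It is a \emph{CGS-EPC} if $\Phi_0=\emptyset$, the sets $\Phi_i$ are pairwise
disjoint, and $\tau(s,\alpha)=\bigcup_{i\in N}\alpha_i$.
\end{definition}

Let $\Act(s)=\prod_{i\in N}d(i,s)$. The \emph{successors} of $s$ are the states
$\tau(s,\alpha)$ with $\alpha\in\Act(s)$; there is always at least one. A
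\emph{path} is an infinite sequence $\lambda=\lambda[0]\lambda[1]\dots$ in
which each state is followed by a successor. Its suffix from position $k$ is
$\lambda[k,\infty]$.

\subsection{Strategies and Temporal Logics}

As in \cite{B+}, all strategies are \emph{memoryless}: a strategy $\sigma_C$ of
a coalition $C\subseteq N$ selects an action $\sigma_i(s)\in d(i,s)$ for each
$i\in C$ and $s\in S$. The set $\out(s,\sigma_C)$ consists of the sequences
$s_0s_1\dots$ with $s_0=s$ for which there are $\alpha^0,\alpha^1,\dots$ such
that, for all $k$,
\begin{equation}\label{eq:out}
\alpha^k\in\Act(s_k),\qquad
\alpha^k_i=\sigma_i(s_k)\ \text{ for } i\in C,\qquad
s_{k+1}=\tau(s_k,\alpha^k).
\end{equation}
For $C=\emptyset$ these are all the paths from $s$.

The state formulas $\varphi$ and path formulas $\psi$ of $\ATL^*$ \cite{AHK}
are
\[
\varphi::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid\co C\psi,
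\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\lor\psi\mid\X\psi\mid\psi\U\psi,
\]
with $p\in\Phi$ and $C\subseteq N$. Boolean connectives have their usual
meaning, and
\begin{center}
\begin{tabular}{lcl}
$(\G,s)\models p$ & iff & $p\in s$;\\
$(\G,s)\models\co C\psi$ & iff & there is $\sigma_C$ such that every
  $\lambda\in\out(s,\sigma_C)$ satisfies $\psi$;\\
$(\G,\lambda)\models\varphi$ & iff & $(\G,\lambda[0])\models\varphi$;\\
$(\G,\lambda)\models\X\psi$ & iff & $(\G,\lambda[1,\infty])\models\psi$;\\
$(\G,\lambda)\models\psi_1\U\psi_2$ & iff & some $\lambda[k,\infty]$ satisfies
  $\psi_2$, and $\lambda[j,\infty]$ satisfies $\psi_1$ for all $j<k$.
\end{tabular}
\end{center}
We write $\Diamond\psi$ for $\top\U\psi$ and $\Box\psi$ for
$\neg\Diamond\neg\psi$. The logic $\LTL$ consists of the formulas without
coalition operators. The logic $\ATL$ consists of the state formulas in which
each $\co C$ is applied to a formula $\X\varphi$ or $\varphi_1\U\varphi_2$.

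\section{Recovering Exclusive Control}\label{sec:main}

In this section we define the reduction and prove it correct. The translation
of formulas is
\[
\begin{array}{rcl@{\qquad\quad}rcl}
\tr(p)&=&\co\emptyset\X p
  & \tr(\X\chi)&=&\X\X\,\tr(\chi)\\
\tr(\neg\chi)&=&\neg\tr(\chi)
  & \tr(\chi_1\U\chi_2)&=&\tr(\chi_1)\U\tr(\chi_2)\\
\tr(\chi_1\lor\chi_2)&=&\tr(\chi_1)\lor\tr(\chi_2)
  & \tr(\co C\chi)&=&\co C\,\tr(\chi).
\end{array}
\]
It differs from that of \cite{B+} only in the clause for atoms. The structure
is that of \cite[Def.~7]{B+}.

\begin{definition}\label{def:G'}
Given a CGS-SPC $\G$, the CGS-EPC $\G'$ has agents $N\cup\{*\}$. Agent $i\in N$
controls a fresh atom $c_{ip}$ for each $p\in\Phi_i$, and agent $*$ controls
$\Phi$ and a fresh atom $\turn$. The \emph{copy} of an action
$\alpha_i\subseteq\Phi_i$ is $\hat\alpha_i=\{c_{ip}\mid p\in\alpha_i\}$. Every
state containing $\turn$ can be written uniquely as
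\[
[s,\alpha]=s\cup\{\turn\}\cup\hat\alpha_1\cup\dots\cup\hat\alpha_n,
\qquad s\in S.
\]
The protocol is as follows:
\begin{itemize}
\item at a state $x$ without $\turn$, where $s=x\cap\Phi$, agent $i$ may play
the copy of any action in $d(i,s)$, and $*$ must play $s\cup\{\turn\}$;
\item at $[s,\alpha]$, agent $i$ must play $\emptyset$, and $*$ must play
$\tau(s,\alpha)$.
\end{itemize}
\end{definition}

Being a set of atoms, each $s\in S$ is also a state of $\G'$. We call these
states \emph{settled}, and the states $[s,\alpha]$ \emph{pending}. The moves of
$\G'$ from such states are exactly
\begin{equation}\label{eq:moves}
s\longrightarrow[s,\alpha]\quad\text{(the agents choose $\alpha\in\Act(s)$)},
\qquad\quad
[s,\alpha]\longrightarrow\tau(s,\alpha)\quad\text{(forced)}.
\end{equation}
A path $\pi$ that starts at a settled or pending state therefore alternates
between the two kinds. Erasing its pending states leaves a path of $\G$, which
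we denote by $\overline\pi$.

\begin{thm}\label{thm:main}
Let $\G$ be a CGS-SPC and $\chi$ a state or path formula of $\ATL^*$,
interpreted with memoryless strategies. For every path $\pi$ of $\G'$ that
starts at a settled or pending state,
\[
(\G,\overline\pi)\models\chi\quad\text{iff}\quad(\G',\pi)\models\tr(\chi).
\]
In particular, $(\G,s)\models\varphi$ iff $(\G',s)\models\tr(\varphi)$, for
every $s\in S$ and every state formula $\varphi$.
\end{thm}

\begin{proof}
We argue by induction on $\chi$, for all $\pi$ at once. The boolean cases are
immediate. Let $x=\pi[0]$ and $s=\overline\pi[0]$, so that either $x=s$, or $x$
is pending and $s$ is its only successor.

\smallskip\noindent\emph{Atoms.}
In both cases, by \eqref{eq:moves}, every successor of $x$ agrees with $s$ on
$\Phi$. Hence $p\in s$ iff $(\G',x)\models\co\emptyset\X p$.

\smallskip\noindent\emph{Next.}
Exactly one of the first two states of $\pi$ is erased, so
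$\overline{\pi[2,\infty]}=\overline\pi[1,\infty]$. Apply the induction
hypothesis to $\pi[2,\infty]$.

\smallskip\noindent\emph{Until.}
For $j=0,1,2,\dots$, the paths $\overline{\pi[j,\infty]}$ list all the suffixes
of $\overline\pi$ in order, with repetitions. Now $\chi_1\U\chi_2$ says that
there is a first suffix satisfying $\chi_2\lor\neg\chi_1$, and that this suffix
satisfies $\chi_2$. Repetitions do not affect this condition, so the claim
follows from the induction hypothesis for $\chi_1$ and $\chi_2$ on the paths
$\pi[j,\infty]$.

\smallskip\noindent\emph{Coalitions.}
Restricting a strategy $\sigma'_C$ of $\G'$ to $S$, and reading copies as
actions, gives a strategy $\sigma_C$ of $\G$. Every $\sigma_C$ arises in this
way, since its copy can be extended by arbitrary enabled actions outside $S$.
By \eqref{eq:moves}, the paths in $\out(x,\sigma'_C)$ are the sequences
\[
s_0,\ [s_0,\alpha^0],\ s_1,\ [s_1,\alpha^1],\ \dots
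\]
that satisfy $s_0=s$ and \eqref{eq:out}, preceded by $x$ if $x$ is pending.
Erasure thus maps $\out(x,\sigma'_C)$ onto $\out(s,\sigma_C)$. By the induction
hypothesis, $\tr(\psi)$ holds throughout the first set iff $\psi$ holds
throughout the second. Quantifying over $\sigma'_C$ gives the claim for
$\co C\psi$.

\smallskip
The last assertion follows by taking any path $\pi$ that starts at $s$.
\end{proof}

In the terminology of \cite{B+}, the canonical state $s'_\star$ is $s$ itself,
and the canonical paths $\lambda'_\star$ associated with a path $\lambda$ of
$\G$ are the paths $\pi$ from $\lambda[0]$ with $\overline\pi=\lambda$.
Theorem~\ref{thm:main} therefore gives both equivalences of
\cite[Thm.~6]{B+} for the corrected translation.

\section{The Original Translation}\label{sec:original}

This section explains why the translation had to change; it plays no part in
the proof above. Let $\tr_0$ be the translation of \cite{B+}, which doubles
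every $\X$ and leaves all else, including atoms, as it is.

\begin{example}
Let $N=\{1\}$ and $\Phi=\Phi_1=\{p\}$, with both actions always enabled and
$\tau(s,\alpha)=\alpha_1$. The formula $\co\emptyset\X p$ is false at every
state of $\G$, and hence so is $\varphi=\co1\Diamond\co\emptyset\X p$. In
$\G'$, agent~$1$ can move from $\emptyset$ to $\{\turn,c_{1p}\}$, and on every
path from there the next two states contain $p$. Thus
$\tr_0(\varphi)=\co1\Diamond\co\emptyset\X\X p$ is true at the canonical state
$\emptyset$, contrary to \cite[Thm.~6]{B+} as printed.
\end{example}

One might hope to keep $\tr_0$ and modify $\G'$ instead. This cannot be done.

\begin{proposition}
There is an $\ATL^*$ state formula $\varphi$, true at a state of a two-agent
CGS-SPC $\G$, such that $\tr_0(\varphi)$ is false at every state of every
CGS-EPC whose agents and atoms include those of $\G$.
\end{proposition}

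\begin{proof}
Let $\Phi_1=\Phi_2=\{p\}$ and $\Phi_0=\{q\}$, with all actions enabled. Put
$\tau(s,\alpha)=s$ if $q\in s$, and
$\tau(s,\alpha)=\{q\}\cup(\alpha_1\cap\alpha_2)$ otherwise. So the agents vote
once on $p$ under the unanimity rule, and $q$ records that the vote is over.
The state $\emptyset$ satisfies
\[
\varphi\;=\;\neg q\;\land\;\co\emptyset\X q\;\land\;
\co\emptyset\Box(\neg q\to\theta)\;\land\;
\co\emptyset\Box\bigl((q\land\neg p)\to\Box\neg p\bigr),
\]
where
$\theta=\neg p\land\co{1,2}\Diamond p\land\neg\co1\Diamond p\land
\neg\co2\Diamond p$.
The translation changes only the second conjunct, to $\co\emptyset\X\X q$.

Suppose that $\tr_0(\varphi)$ holds at a state $x$ of a CGS-EPC. Let $y$ be a
successor of $x$ without $q$ if there is one, and let $y=x$ otherwise. Then
$q\notin y$, so $y$ satisfies $\theta$, and all successors of $y$ contain $q$.
By the last conjunct, a path from $y$ satisfies $\Diamond p$ iff its second
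state contains $p$. This depends only on the action of the unique owner $j$ of
$p$. Recall that $\{1,2\}$ can enforce $\Diamond p$ at $y$. If $j\in\{1,2\}$,
then $j$ can do so alone. Otherwise every action enabled for $j$ at $y$
contains $p$, and agent~$1$ can do so alone. Both cases contradict $\theta$.
\end{proof}

The printed statement does hold on a fragment. This includes the formulas
$\co i\gamma$ with $\gamma$ in $\LTL$, which express the existence of winning
strategies in the games studied in \cite{B+}.

\begin{proposition}
If no coalition operator of $\chi$ lies in the scope of an `until', and $\pi$
starts at a settled state, then $(\G,\overline\pi)\models\chi$ iff
$(\G',\pi)\models\tr_0(\chi)$.
\end{proposition}

\begin{proof}
First let $\chi$ be in $\LTL$. We show by induction that, for all $j$, the path
$\pi[j,\infty]$ satisfies $\tr_0(\chi)$ iff
$\overline\pi[\lfloor j/2\rfloor,\infty]$ satisfies $\chi$. For atoms, use
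$\pi[j]\cap\Phi=\overline\pi[\lfloor j/2\rfloor]$. For $\X$, use
$\lfloor(j+2)/2\rfloor=\lfloor j/2\rfloor+1$. The boolean cases are immediate,
and `until' ignores repetitions as before.

Every other formula of the fragment is built from $\LTL$ formulas by $\neg$,
$\lor$, $\X$ and $\co C$. For a path with a settled first state, these four
cases in the proof of Theorem~\ref{thm:main} use the induction hypothesis only
on paths with a settled first state. They therefore apply unchanged to $\tr_0$.
\end{proof}

\section{Computational Complexity of the Reduction}\label{sec:complexity}

The model-checking problem asks whether $(\G,s)\models\varphi$, given $\G$, $s$
and $\varphi$. We assume that $d$ and $\tau$ are given as full tables, except
that the transition function of a CGS-EPC is fixed by definition and is not
listed.

\begin{cor}
With memoryless strategies and this representation, $\ATL^*$ model checking on
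CGS-SPC reduces in polynomial time to $\ATL^*$ model checking on CGS-EPC. The
same holds for $\ATL$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main} we may map $(\G,s,\varphi)$ to
$(\G',s,\tr(\varphi))$. The formula grows linearly. The structure $\G'$ has
$2|S|\prod_{i\in N}2^{|\Phi_i|}\le 2|S|\,|\act|^n$ states, which is at most
twice the number of rows in the table of $\tau$. Each entry of its protocol is
computed from the state and at most one entry of $d$ or $\tau$.

If $\varphi$ is in $\ATL$, replace each $\co C\X\X\theta$ in $\tr(\varphi)$ by
$\co C\X\co C\X\theta$, as in \cite{BDBM}. The result is an $\ATL$ formula of
linear size. The two forms are equivalent at settled and pending states,
because one of the next two moves is forced, and no other states are reachable
from $s$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the reduction from shared to exclusive control, for all of
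$\ATL^*$ with memoryless strategies, by a single induction on formulas. The
construction is that of Belardinelli \emph{et al.}; the one change is that
atoms are read a step later. This makes a pending state indistinguishable from
its successor by translated formulas, so that it can be erased from any path.
Some change to the translation is necessary in general, although none is needed
for coalitions pursuing $\LTL$ goals.

\begin{thebibliography}{99}

\bibitem{AHK}
R.~Alur, T.~A. Henzinger and O.~Kupferman (2002):
\emph{Alternating-time temporal logic}.
Journal of the ACM 49(5).

\bibitem{BDBM}
F.~Belardinelli, C.~Dima, I.~Boureanu and V.~Malvone (2019):
\emph{Model checking ATL$^*$ on vCGS}.
arXiv:1903.04350.

\bibitem{B+}
F.~Belardinelli, U.~Grandi, A.~Herzig, D.~Longin, E.~Lorini, A.~Novaro and
L.~Perrussel (2017):
\emph{Relaxing exclusive control in boolean games}.
In: Proceedings of TARK 2017. arXiv:1707.08736.

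\bibitem{BH}
F.~Belardinelli and A.~Herzig (2016):
\emph{On logics of strategic ability based on propositional control}.
In: Proceedings of IJCAI 2016.

\bibitem{BCG}
M.~C. Browne, E.~M. Clarke and O.~Grumberg (1988):
\emph{Characterizing finite Kripke structures in propositional temporal logic}.
Theoretical Computer Science 59.

\bibitem{Ger}
J.~Gerbrandy (2006):
\emph{Logics of propositional control}.
In: Proceedings of AAMAS 2006.

\bibitem{GHW}
J.~Gutierrez, P.~Harrenstein and M.~Wooldridge (2015):
\emph{Iterated boolean games}.
Information and Computation 242.

\bibitem{HHMW}
P.~Harrenstein, W.~van der Hoek, J.-J. Meyer and C.~Witteveen (2001):
\emph{Boolean games}.
In: Proceedings of TARK 2001.

\bibitem{HW}
W.~van der Hoek and M.~Wooldridge (2005):
\emph{On the logic of cooperation and propositional control}.
Artificial Intelligence 164.

\bibitem{Lam}
L.~Lamport (1983):
\emph{What good is temporal logic?}
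In: Information Processing 83.

\bibitem{LMO}
F.~Laroussinie, N.~Markey and G.~Oreiby (2008):
\emph{On the expressiveness and complexity of ATL}.
Logical Methods in Computer Science 4(2). arXiv:0804.2435.

\bibitem{LMS}
F.~Laroussinie, N.~Markey and A.~Sangnier (2015):
\emph{ATL$_{sc}$ with partial observation}.
arXiv:1509.07208.

\bibitem{Naj}
M.~Najib (2026):
\emph{Alternating-time temporal logic with mean-payoff guarantees}.
arXiv:2608.01499.

\end{thebibliography}

\end{document}
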